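\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Y}{\widetilde{Y}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}

\title{A Short Convergence Proof for the Schr\"odinger-F\"ollmer Sampler without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schr\"odinger-F\"ollmer sampler (SFS) approximates a distribution $\mu$ on $\R^p$ by an Euler scheme on $[0,1]$ with step size $s$, whose drift is estimated from $m$ Gaussian samples at each step. Jiao, Kang, Liu and Zhou bounded its Wasserstein error by $\mathcal{O}(\sqrt{ps})+\mathcal{O}(\sqrt{p/\log m})$, assuming that the density of $\mu$ relative to the standard Gaussian is bounded away from zero, is Lipschitz, and has a Lipschitz gradient. We give a proof of about one page. It uses one elementary inequality for a ratio of sample means and the classical fact that the F\"ollmer drift is a martingale. It needs no moment bounds for the diffusion or the iterates, no truncation, and no modulus of continuity of the drift in time. Under the same assumptions it gives the stronger bound $C(s+m^{-1/2})$, where $C$ depends only on the constants in the assumptions. We also treat the gradient-free form of the sampler.
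\end{abstract}

\section{Introduction}\label{sec:intro}

Most algorithms that sample from an unnormalized density run a Markov chain until it is close to equilibrium. The Schr\"odinger-F\"ollmer sampler (SFS) of Huang et al.\ \cite{HJK} works on a fixed time interval instead. Let $f$ be the density of the target $\mu$ with respect to $G=N(0,\bI_p)$, and let $Z\sim G$. F\"ollmer's diffusion \cite{Fol}
\begin{equation}\label{sde}
\dd X_t=b(X_t,t)\,\dd t+\dd B_t,\quad X_0=0,\qquad
b(x,t)=\frac{\E\,\nabla f(x+\sqrt{1-t}\,Z)}{\E\, f(x+\sqrt{1-t}\,Z)},
\end{equation}
has law exactly $\mu$ at time one. SFS takes $K$ Euler steps of size $s=1/K$ for \eqref{sde}, and replaces the two expectations by averages over $m$ Gaussian samples. We write $\Y_{t_K}$ for its output.

The analysis of this algorithm in \cite{HJK} required a strong convexity condition, which Jiao, Kang, Liu and Zhou \cite{JKLZ} removed. Their main result \cite[Theorem 3.1]{JKLZ} states that
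\begin{equation}\label{old}
W_2(\Law(\Y_{t_K}),\mu)\le \mathcal{O}(\sqrt{ps})+\mathcal{O}\Big(\sqrt{p/\log m}\Big)
\end{equation}
whenever $f$ and $\nabla f$ are Lipschitz and $\inf f>0$. If $f$ is also bounded above, they replace $\log m$ by $m$ \cite[Theorem 3.2]{JKLZ}. Wang and Zhang \cite{WZ} later obtained $\mathcal{O}(ps)+\mathcal{O}(\sqrt{p/m})$ for a variant of SFS, with no upper bound on $f$ but with additional smoothness of the drift. A higher-order scheme is studied in \cite{LWZ}, and total variation bounds are given in \cite{KN,WZ2}.

The purpose of this paper is to give a simpler proof of \eqref{old}. As in \cite{JKLZ}, we drive the sampler and the diffusion by the same Brownian motion. Two observations then suffice.
\begin{itemize}
\item[(i)] The estimated drift at a point $y$ can be compared directly with the exact drift at another point $x$. Their difference is a sample mean of the single Lipschitz function $\nabla f-b(x,t)f$, divided by a number bounded away from zero. The expectation of this sample mean gives the stability of the scheme, and its variance gives the Monte Carlo error.
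\item[(ii)] The process $b(X_t,t)$ is a bounded martingale. Hence the errors made by freezing it on the grid are orthogonal, and their second moments are bounded by a telescoping sum.
\end{itemize}
The result is a bound $C(s+m^{-1/2})$, which contains both of the theorems of \cite{JKLZ} quoted above.

The centering in (i) is the usual device for ratio estimators \cite{Coc}, applied here at two different points. The martingale property in (ii) is classical \cite{Leh,ELS}, and its use for discretization errors is also known. Koike \cite{Koi} uses it to remove the bias term in Wasserstein bounds for denoising diffusion models. Kaneko and Nakano \cite{KN} use the same telescoping sum to bound the total variation error of SFS with exact drift. Our contribution is the short argument that combines (i) and (ii), and the bounds it yields under the original assumptions.

Section \ref{sec:sfs} fixes the assumptions and describes the sampler. Section \ref{sec:main} states the bounds and compares the proof with earlier ones, and Section \ref{sec:concl} concludes. Appendix \ref{app} contains the proofs.

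\section{Schr\"odinger-F\"ollmer sampler}\label{sec:sfs}

We write $|\cdot|$ for the Euclidean norm. For a random vector $V$ we put $\|V\|_q=(\E|V|^q)^{1/q}$ and $\Var V=\E|V-\E V|^2$. The assumptions on $f=\dd\mu/\dd G$ are those of \cite{JKLZ}, which appear earlier in \cite{TR}:
\begin{itemize}
\item[\textbf{(A1)}] both $f$ and $\nabla f$ are $\gamma$-Lipschitz;
\item[\textbf{(A2)}] $f\ge\xi$ for a constant $\xi>0$.
\end{itemize}
Throughout,
\[
\kappa=\gamma/\xi,\qquad L=\kappa+\kappa^2 .
\]
In terms of the heat semigroup $Q_tf(x)=\E f(x+\sqrt t\,Z)$, the drift in \eqref{sde} is
\[
b(\cdot,t)=\frac{Q_{1-t}\nabla f}{Q_{1-t}f}=\nabla\log Q_{1-t}f .
\]
Since $|\nabla f|\le\gamma$, we have $|b|\le\kappa$. The following classical statement is all that we need about the diffusion.

\begin{proposition}\label{prop}
Assume \textup{(A1)} and \textup{(A2)}. On some probability space with a filtration $(\F_t)_{t\in[0,1]}$ there are a Brownian motion $B$ and a continuous adapted process $X$ such that \eqref{sde} holds, $X_1\sim\mu$, and $v_t=b(X_t,t)$ is a martingale.
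\end{proposition}

Given independent $Z_1,\dots,Z_m\sim G$, the drift is estimated by
\begin{equation}\label{est1}
\tilde b_m(y,t)=\frac{\sum_{j=1}^m\nabla f(y+\sqrt{1-t}\,Z_j)}{\sum_{j=1}^m f(y+\sqrt{1-t}\,Z_j)} .
\end{equation}
For $t<1$, Gaussian integration by parts suggests the gradient-free alternative
\begin{equation}\label{est2}
\hat b_m(y,t)=\frac{\sum_{j=1}^m Z_j\, f(y+\sqrt{1-t}\,Z_j)}{\sqrt{1-t}\,\sum_{j=1}^m f(y+\sqrt{1-t}\,Z_j)} .
\end{equation}
Neither formula requires the normalizing constant of $f$. Algorithm \ref{alg} is the sampler considered in \cite{HJK,JKLZ}.

\begin{algorithm}[H]
\caption{SFS with Monte Carlo drift}\label{alg}
\begin{algorithmic}[1]
\STATE Given integers $K,m\ge1$, set $s=1/K$, $t_k=ks$ and $\Y_{t_0}=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Draw $\epsilon_{k+1},Z_1,\dots,Z_m\sim G$, independently of each other and of all earlier draws.
\STATE Set $\Y_{t_{k+1}}=\Y_{t_k}+s\,\tilde b_m(\Y_{t_k},t_k)+\sqrt s\,\epsilon_{k+1}$. In the gradient-free version, use $\hat b_m$ in place of $\tilde b_m$.
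\ENDFOR
\STATE Return $\Y_{t_K}$.
\end{algorithmic}
\end{algorithm}

\section{Nonasymptotic bounds without convexity}\label{sec:main}

The Wasserstein distance $W_2(\nu_1,\nu_2)$ is the infimum of $\|V_1-V_2\|_2$ over all pairs of random vectors with $V_1\sim\nu_1$ and $V_2\sim\nu_2$.

\begin{theorem}\label{th1}
Assume \textup{(A1)} and \textup{(A2)}. For all $K,m\ge1$, Algorithm \ref{alg} with the estimator \eqref{est1} satisfies
\[
W_2(\Law(\Y_{t_K}),\mu)\le e^{L}\Big(\kappa s+\frac1{\sqrt m}\Big).
\]
\end{theorem}

\begin{remark}
We have $s\le\sqrt{ps}$, and $1/m\le p/m\le p/\log m$ for $m\ge2$. Theorem \ref{th1} therefore implies \eqref{old}. It also implies \cite[Theorem 3.2]{JKLZ} without the upper bound on $f$. The dimension enters only through $\gamma/\xi$, which may grow with $p$ for a particular family of targets.
\end{remark}

The algorithm in \cite{JKLZ} allows either estimator, although the proof there is written for \eqref{est1}. The next result shows that \eqref{old} and its $\sqrt{p/m}$ version hold for \eqref{est2} as well.

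\begin{theorem}\label{th2}
Assume \textup{(A1)} and \textup{(A2)}. For all $K,m\ge1$, Algorithm \ref{alg} with the estimator \eqref{est2} satisfies
\[
W_2(\Law(\Y_{t_K}),\mu)\le e^{L}\Big(\kappa s+(3+5\kappa)\sqrt{\frac pm}\Big).
\]
\end{theorem}

\begin{remark}
Some dependence on $p$ is unavoidable for \eqref{est2}. If $f\equiv1$ and $K=1$, the output has law $N(0,(1+1/m)\bI_p)$, whose distance from $\mu=G$ is $\sqrt p\,(\sqrt{1+1/m}-1)$.
\end{remark}

\begin{remark}
The proof of \eqref{old} in \cite{JKLZ} starts from growth, Lipschitz and time-H\"older estimates for $b$, taken from \cite{HJK}. Five lemmas then prepare a recursion for the squared error. They bound the moments of $X$, the increments of $X$, the Monte Carlo error on a ball, the moments of $\Y$, and, by truncation, the Monte Carlo error along $\Y$. Here orthogonality replaces the time-H\"older estimate and the first two lemmas. Lemma \ref{lem1} replaces the Lipschitz estimate and the other three. It is uniform in space, so the truncation that produces $\log m$ is not needed.

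The analysis in \cite{WZ} retains the moment and increment bounds, and also uses bounds on $\nabla_x^2b$ and on the singular derivative $\partial_tb$. None of these occurs below. The first-order bound in \cite[Theorem 3.1]{Koi} has a factor $\sqrt p$, and takes the Lipschitz property of the drift and the accuracy of its estimator as hypotheses. The entropy argument of \cite{KN} needs much less regularity of $f$ than we do, but it concerns the exact drift and total variation, which does not control $W_2$.
\end{remark}

\begin{remark}
When (A2) fails, one may run the sampler for $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon G$, as in \cite{HJK,JKLZ}. Mixing couplings gives $W_2^2(\mu_\varepsilon,\mu)\le\varepsilon W_2^2(G,\mu)$. By Theorem \ref{th1} with $\xi=\varepsilon$, the distance from the law of the output to $\mu$ is then at most
\[
e^{\gamma/\varepsilon+\gamma^2/\varepsilon^2}\Big(\frac{\gamma s}{\varepsilon}+\frac1{\sqrt m}\Big)+\sqrt\varepsilon\,W_2(G,\mu).
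\]
For fixed $\mu$ and $\varepsilon=(\log m)^{-1/5}$ this is $m^{o(1)}s+\mathcal{O}((\log m)^{-1/10})$. The separate extension \cite[Theorem 3.3]{JKLZ} is stated with a step-size term that shows no dependence on $\varepsilon$. We do not claim to reprove that extension.
\end{remark}

\section{Conclusion}\label{sec:concl}

The convergence of SFS without convexity follows from one bias-variance estimate for the drift estimator and the orthogonality of martingale increments. Under the assumptions of \cite{JKLZ}, this argument gives order one in the step size and the rate $m^{-1/2}$ in the sample size, for both estimators. The constant remains exponential in the Lipschitz constant $L$ of the drift.

\appendix
\section{Appendix}\label{app}

Sections \ref{a1}--\ref{a3} prove Theorem \ref{th1}. Sections \ref{a4} and \ref{a5} are needed only for the gradient-free estimator. Besides It\^o's formula and Girsanov's theorem, we use the Gaussian Poincar\'e inequality \cite[Theorem 3.20]{BLM}: if $g:\R^p\to\R$ is continuously differentiable and $\E g(Z)^2<\infty$, then
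\begin{equation}\label{poinc}
\Var g(Z)\le\E|\nabla g(Z)|^2 .
\end{equation}

\subsection{Proof of Proposition \ref{prop}}\label{a1}

This result is quoted without proof in \cite{JKLZ}. For completeness we include the standard argument; compare \cite{Leh} and \cite[Lemma 2.1]{KN}.

\begin{proof}
Let $X$ be a standard Brownian motion under a measure $\Pb_0$, with its usual filtration $(\F_t)$, and set $\dd\Pb=f(X_1)\,\dd\Pb_0$. Then $X_1\sim\mu$ under $\Pb$. By the Markov property, the density process $M$ satisfies
\[
M_t=\E_0[f(X_1)\mid\F_t]=Q_{1-t}f(X_t),\qquad M_tv_t=\E_0[\nabla f(X_1)\mid\F_t].
\]
Thus $Mv$ is a $\Pb_0$-martingale, which means that $v$ is a $\Pb$-martingale. It\^o's formula and the heat equation give $\dd M_t=M_t\,v_t\cdot\dd X_t$ on $[0,1)$, and hence on $[0,1]$ by continuity. By Girsanov's theorem, $B_t=X_t-\int_0^tv_u\,\dd u$ is a Brownian motion under $\Pb$.
\end{proof}

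\subsection{Preliminary lemma for Theorem \ref{th1}}\label{a2}

\begin{lemma}\label{lem1}
Assume \textup{(A1)} and \textup{(A2)}. For all $x,y\in\R^p$ and $t\in[0,1]$,
\[
\E\,|\tilde b_m(y,t)-b(x,t)|^2\le L^2\Big(|x-y|^2+\frac1m\Big).
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{1-t}$ and $\phi(z)=\nabla f(z)-b(x,t)f(z)$. Then
\[
\tilde b_m(y,t)-b(x,t)=\frac{\frac1m\sum_{j}\phi(y+\sigma Z_j)}{\frac1m\sum_{j}f(y+\sigma Z_j)} .
\]
The denominator is at least $\xi$, and the numerator is an average of i.i.d.\ vectors. Hence
\[
\xi^2\,\E\,|\tilde b_m(y,t)-b(x,t)|^2\le|\E\,\phi(y+\sigma Z)|^2+\frac1m\Var\phi(y+\sigma Z).
\]
The function $\phi$ is Lipschitz with constant $\gamma+\kappa\gamma=\xi L$, and $\E\,\phi(x+\sigma Z)=0$ by the definition of $b$. Therefore $|\E\,\phi(y+\sigma Z)|\le\xi L|x-y|$. Next, $|\nabla f|\le\gamma$ gives $\Var\nabla f(y+\sigma Z)\le\gamma^2$ directly, and $\Var f(y+\sigma Z)\le\gamma^2$ by \eqref{poinc}. The triangle inequality in $L^2$ now gives $\Var\phi(y+\sigma Z)\le(\gamma+\kappa\gamma)^2=(\xi L)^2$.
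\end{proof}

Inequality \eqref{poinc} serves here only to remove the dimension. The trivial estimate
\[
\Var\phi(y+\sigma Z)\le\E|\phi(y+\sigma Z)-\phi(y)|^2\le(\xi L)^2p
\]
gives the lemma with $p/m$ in place of $1/m$, which is already enough for \eqref{old}.

\subsection{Proof of Theorem \ref{th1}}\label{a3}

\begin{proof}
Take $X$, $B$ and $v$ from Proposition \ref{prop}. Run the algorithm with $\sqrt s\,\epsilon_{k+1}=B_{t_{k+1}}-B_{t_k}$ and with Monte Carlo samples independent of $(X,B)$. The Brownian terms cancel, so for $0\le k\le K$,
\begin{equation}\label{decomp}
\Y_{t_k}-X_{t_k}=s\sum_{i<k}\big[\tilde b_m(\Y_{t_i},t_i)-b(X_{t_i},t_i)\big]-\sum_{i<k}r_i,
\qquad r_i=\int_{t_i}^{t_{i+1}}(v_u-v_{t_i})\,\dd u .
\end{equation}
Each $r_i$ is $\F_{t_{i+1}}$-measurable, and $\E[r_i\mid\F_{t_i}]=0$ because $v$ is a martingale. So the $r_i$ are orthogonal in $L^2$. The martingale property also gives $\E|v_u-v_{t_i}|^2\le\E|v_{t_{i+1}}|^2-\E|v_{t_i}|^2$ for $u\in[t_i,t_{i+1}]$. By the Cauchy-Schwarz inequality and $|v|\le\kappa$,
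\[
\E\Big|\sum_{i<k}r_i\Big|^2=\sum_{i<k}\E|r_i|^2\le s^2\sum_{i<k}\big(\E|v_{t_{i+1}}|^2-\E|v_{t_i}|^2\big)\le\kappa^2s^2 .
\]
Let $a_k=\|\Y_{t_k}-X_{t_k}\|_2+m^{-1/2}$. The Monte Carlo samples of step $i$ are independent of $(X_{t_i},\Y_{t_i})$. Conditioning on this pair and applying Lemma \ref{lem1}, we see that the $i$th bracket in \eqref{decomp} has $L^2$ norm at most $La_i$. Thus
\begin{equation}\label{rec}
a_k\le\delta+sL\sum_{i<k}a_i,\qquad\text{where }\delta=\kappa s+m^{-1/2}.
\end{equation}
By induction, $a_k\le(1+sL)^k\delta$. Since $X_1\sim\mu$ and $sK=1$, we obtain $W_2(\Law(\Y_{t_K}),\mu)\le a_K\le e^L\delta$.
\end{proof}

\subsection{Preliminary lemma for Theorem \ref{th2}}\label{a4}

\begin{lemma}\label{lem2}
Assume \textup{(A1)} and \textup{(A2)}, and compute \eqref{est1} and \eqref{est2} from the same samples. For all $y\in\R^p$ and $t\in[0,1)$,
\[
\|\hat b_m(y,t)-\tilde b_m(y,t)\|_2\le\Big(\frac1{\sqrt{1-t}}+5\kappa\Big)\sqrt{\frac pm}.
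\]
\end{lemma}

\begin{proof}
Put $\sigma=\sqrt{1-t}$ and $g(z)=[f(y+\sigma z)-Q_{1-t}f(y)]/\sigma$. Then $\E g(Z)=0$ and $\nabla g(z)=\nabla f(y+\sigma z)$. Let $\bar Z$, $\bar f$ and $\bar g$ be the averages of $Z_j$, $f(y+\sigma Z_j)$ and $g(Z_j)$ over $j$. Substituting $f(y+\sigma Z_j)=\bar f+\sigma(g(Z_j)-\bar g)$ in the numerator of \eqref{est2} gives
\begin{equation}\label{stein}
\hat b_m(y,t)-\tilde b_m(y,t)=\frac{\bar Z}{\sigma}+\frac{S-\bar g\bar Z}{\bar f},
\qquad S=\frac1m\sum_{j=1}^m\big[g(Z_j)Z_j-\nabla g(Z_j)\big].
\end{equation}
Applying \eqref{poinc} to $g$ and then to $g^2$, we find
\[
\E g(Z)^2\le\gamma^2,\qquad \E g(Z)^4\le(\E g(Z)^2)^2+4\gamma^2\,\E g(Z)^2\le5\gamma^4 .
\]
As $\E|Z|^4=p(p+2)\le3p^2$, it follows that $\|g(Z)\|_4\|Z\|_4\le2\gamma\sqrt p$.

The summands of $S$ are independent, and they are centered by Gaussian integration by parts. Also $\sqrt m\,\bar Z\sim G$ and $\|\bar g\|_4\le\|g(Z)\|_4$. H\"older's inequality therefore gives
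\[
\|S\|_2\le\frac{2\gamma\sqrt p+\gamma}{\sqrt m}\le3\gamma\sqrt{\frac pm},\qquad
\|\bar g\bar Z\|_2\le\|\bar g\|_4\|\bar Z\|_4\le2\gamma\sqrt{\frac pm}.
\]
The lemma follows from \eqref{stein}, since $\|\bar Z\|_2=\sqrt{p/m}$ and $\bar f\ge\xi$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}\label{a5}

\begin{proof}
Use the coupling of Section \ref{a3}. The right-hand side of \eqref{decomp} now has the additional term $s\sum_{i<k}(\hat b_m-\tilde b_m)(\Y_{t_i},t_i)$. By Lemma \ref{lem2}, applied conditionally on $\Y_{t_i}$, its $L^2$ norm is at most
\[
s\sum_{i<K}\Big(\frac1{\sqrt{1-t_i}}+5\kappa\Big)\sqrt{\frac pm}
\le\Big(\int_0^1\frac{\dd t}{\sqrt{1-t}}+5\kappa\Big)\sqrt{\frac pm}=(2+5\kappa)\sqrt{\frac pm}.
\]
The other terms are bounded as before. Hence \eqref{rec} holds with $\delta=\kappa s+(3+5\kappa)\sqrt{p/m}$, and again $W_2(\Law(\Y_{t_K}),\mu)\le a_K\le e^L\delta$.
\end{proof}

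\begin{thebibliography}{99}

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{Coc} W. G. Cochran, \emph{Sampling Techniques}, 3rd ed., Wiley, 1977.

\bibitem{ELS} R. Eldan, J. Lehec and Y. Shenfeld, \emph{Stability of the logarithmic Sobolev inequality via the F\"ollmer process}, Ann. Inst. Henri Poincar\'e Probab. Stat., 56 (2020); arXiv:1903.04522.

\bibitem{Fol} H. F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, in Stochastic Differential Systems, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985, pp. 156--163.

\bibitem{HJK} J. Huang, Y. Jiao, L. Kang, X. Liao, J. Liu and Y. Liu, \emph{Schr\"odinger-F\"ollmer sampler: sampling without ergodicity}, arXiv:2106.10880.

\bibitem{JKLZ} Y. Jiao, L. Kang, Y. Liu and Y. Zhou, \emph{Convergence analysis of Schr\"odinger-F\"ollmer sampler without convexity}, arXiv:2107.04766.

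\bibitem{KN} T. Kaneko and Y. Nakano, \emph{Total variation bounds for Schr\"odinger-F\"ollmer sampling of boundary-vanishing densities}, arXiv:2611.02542.

\bibitem{Koi} Y. Koike, \emph{Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process}, arXiv:2605.18069.

\bibitem{Leh} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat., 49 (2013); arXiv:1006.3028.

\bibitem{LWZ} H. Lin, X. Wang and X. Zhang, \emph{Accelerated Schr\"odinger-F\"ollmer samplers}, arXiv:2605.26800.

\bibitem{TR} B. Tzen and M. Raginsky, \emph{Theoretical guarantees for sampling and inference in generative models with latent diffusions}, in Conference on Learning Theory, 2019; arXiv:1903.01608.

\bibitem{WZ} X. Wang and X. Zhang, \emph{Multimodal sampling via Schr\"odinger-F\"ollmer samplers with temperatures}, arXiv:2512.23965.

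\bibitem{WZ2} X. Wang and X. Zhang, \emph{Total variation error bounds for Schr\"odinger-F\"ollmer samplers}, arXiv:2611.12447.

\end{thebibliography}

\end{document}
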